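# A SHARP THRESHOLD FOR MODEL SELECTION CONSISTENCY OF THE DANTZIG SELECTOR

Claude

*Autonomous unpublished manuscript*

*Abstract:* Irrepresentable Conditions are known to suffice for sign consistency of the Dantzig selector when the number $p$ of predictors is exponential in the sample size $n$, but the known converse requires fixed $p$. We give necessary and sufficient conditions in high dimensions for a broad class of correlated Gaussian designs. The critical sample size is $n^*=2(\rho+\sigma^2\gamma^2)\log p$, where $\rho$ and $\gamma$ are explicit functions of the covariance matrix and the coefficients. Above it, the population Irrepresentable Conditions yield strong sign consistency. Below it, with probability tending to one, no tuning parameter gives the correct signs. The errors need only a finite variance. It follows that the Dantzig selector can require arbitrarily many times the sample size of the Lasso.

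*Key words and phrases:* Dantzig selector, Gaussian design, Irrepresentable Conditions, sharp threshold, sign consistency.

## 1. Introduction

A variable selection method is meant to separate a few significant predictors from many candidates. When the candidates far outnumber the observations, one wants to know which correlations the method tolerates and how large a sample it needs.

Both questions have been studied for the Lasso. Zhao and Yu (2006) identified its Irrepresentable Condition. For Gaussian designs with $q$ significant predictors, Wainwright (2009) bounded the required sample size from both sides. For independent predictors and strong signals his bounds meet at $2q\log(p-q)$.

Less is known about the Dantzig selector of Candès and Tao (2007). It agrees with the Lasso under special conditions (Meinshausen, Rocha, and Yu (2007); Asif and Romberg (2010)), and a thresholded version is sign consistent under mutual coherence (Lounici (2008)). Dicker and Lin (2013) gave asymptotics for random designs with fixed $p$. Degraux et al. (2016) treated support stability for related polyhedral programs under small noise. The closest work is Gai, Zhu, and Lin (2013). For fixed designs they gave two Irrepresentable Conditions and proved them sufficient for $p=\exp(n^c)$, given exponential error tails and strict inequalities between growth exponents (their Theorem 4). Their converse (Theorem 2) is for fixed $p$. We know of no matching converse for diverging $p$.

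Here we obtain one for Gaussian designs, with exact constants for the dimension, the sparsity and the signal strength. The difficulty is that the Lasso has one candidate dual certificate for a given sign vector, whereas the Dantzig selector has exponentially many. Failure of the certificate used by Gai, Zhu, and Lin therefore does not imply failure of the estimator. We exclude the other certificates simultaneously for all tuning parameters.

Our sufficiency proof uses the primal-dual pair of Gai, Zhu, and Lin and the Gaussian conditioning of Wainwright. The converse, which is the main contribution, uses the comparison theorem of Gordon (1985). Its application to random convex programs is due to Stojnic (2013) and Thrampoulidis, Oymak, and Hassibi (2015).

Section 2 states the results, Section 3 evaluates the threshold in examples, and Section 4 discusses what remains open. All proofs are in the Appendix.

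## 2. Irrepresentable Conditions and the Critical Sample Size

Let
$$y=X\beta+\varepsilon, \tag{2.1}$$
where the $n\ge3$ rows of $X=(X_1,\dots,X_p)$ are independent $N(0,\Sigma)$ vectors. The errors are i.i.d. and independent of $X$, from a fixed law with mean $0$ and variance $\sigma^2\in(0,\infty)$. The quantities $p$, $\Sigma$ and $\beta\neq0$ may depend on $n$. For $\lambda>0$, the Dantzig selector solves
$$\min_b\|b\|_1\quad\text{s.t.}\quad\|X^\top(y-Xb)\|_\infty\le n\lambda. \tag{2.2}$$

Put $T=\{j:\beta_j\ne0\}$, $q=|T|$, $s=\operatorname{sign}(\beta_T)$ and $C=X^\top X/n$. Sets used as subscripts select subvectors and submatrices, and subvectors are padded with zeros where needed. A bar over a set denotes its complement, and $\|\cdot\|$ is the Euclidean or spectral norm. Call $b$ *correct* if $\operatorname{sign}(b)=\operatorname{sign}(\beta)$.

**Definition 1.** The Dantzig selector is *strongly sign consistent* if, for some nonrandom $\lambda_n$, the probability that (2.2) has a unique solution and that it is correct tends to 1.

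**Definition 2.** It is *weakly sign consistent* if $\pi_n\to1$, where
$$\pi_n=P\{\text{(2.2) has a correct solution for some }\lambda>0\}.$$

For a set $E$ of size $q$ with $\Sigma_{T,E}$ invertible, define
$$\mu^*_E=\Sigma_{T,E}^{-1}s,\qquad\mu^*_{\bar E}=0,\qquad z=\operatorname{sign}(\mu^*_E),\qquad u^*=\Sigma_{E,T}^{-1}z.$$
We assume the following for one such $E$ and constants $\kappa\ge1$, $\eta\in(0,1)$ and $A$.

(G1) $\Sigma$ has unit diagonal and eigenvalues in $[1/\kappa,\kappa]$.

(G2) $\|\Sigma_{\bar E,T}u^*\|_\infty\le1-\eta$ and $\min_{j\in E}|\mu_j^*|\ge\eta$.

(G3) $\|\Sigma_{T,E}^{-1}\|\le\kappa$ and $\|\Sigma_{T,E}^{-1}\Sigma_{T,T}u^*\|_\infty\le\kappa$.

(G4) $p\ge n^A$ and $\min\{q,\ \log p\,\log n\}\cdot\log p\le n/A$.

The first half of (G2) is condition (2.13) of Gai, Zhu, and Lin, written for $\Sigma$. Condition (G2) says that $\mu^*$ is the nondegenerate solution of $\min\{\|\mu\|_1:(\Sigma\mu)_T=s\}$, so it determines $E$. For $E=T$, (G3) only asks that $u^*$ have bounded entries. Condition (G4) allows polynomial $p$ of large degree. It allows $p=\exp(n^c)$ with any $q$ if $c<1/2$, and with $q\log p=o(n)$ for every $c<1$.

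The answer depends on
$$\theta=\|(\Sigma\mu^*)_{\bar T}\|_\infty,\qquad\rho=u^{*\top}\Sigma_{T,T}u^*,\qquad\gamma=\max_{i\in T}\frac{u_i^*}{\beta_i}. \tag{2.3}$$
The other Irrepresentable Condition of Gai, Zhu, and Lin, their (2.12), reads $\theta<1$. We have $q/\kappa\le\rho\le\kappa^3q$, and $\gamma>0$ because $s^\top u^*=\|\mu^*\|_1$.

### 2.1. The form of a correct solution

Consider the candidate
$$\tilde\beta_T(\lambda)=C_{E,T}^{-1}\big(X_E^\top y/n-\lambda z\big),\qquad\tilde\beta_{\bar T}(\lambda)=0. \tag{2.4}$$

**Theorem 1.** *There is $A_0=A_0(\kappa,\eta)$ such that, under* (G1)–(G4) *with $A\ge A_0$, the following holds with probability at least $1-1/n$. For every $\lambda>0$, every correct solution of* (2.2) *equals $\tilde\beta(\lambda)$. If $\theta\ge1+\eta$, there is no correct solution for any $\lambda>0$.*

### 2.2. Sign consistency for polynomial and exponential $p$

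Add the condition

(G5) $\max\{|u_i^*|,\ \gamma|\beta_i|\}\ge\eta$ for all $i\in T$.

It holds, with a smaller $\eta$, whenever the nonzero coefficients have comparable magnitudes. Let
$$n^*=2(\rho+\sigma^2\gamma^2)\log p. \tag{2.5}$$

**Theorem 2.** *Assume* (G1)–(G5) *with $A\ge A_0$, and either $\log p/\log n\to\infty$ or $\sigma^2\gamma^2=o(\rho)$.*

(a) *If $\theta\le1-\eta$ and $\liminf n/n^*>1$, the Dantzig selector is strongly sign consistent, with $\lambda=(1-\epsilon)/\gamma$ for a suitable fixed $\epsilon\in(0,1)$.*

(b) *If $\theta\ge1+\eta$ or $\limsup n/n^*<1$, then $\pi_n\to0$.*

**Corollary 1.** *Assume in addition that $|\theta-1|\ge\eta$ and $\liminf|n/n^*-1|>0$. Then weak and strong sign consistency are equivalent, and hold if and only if $\theta<1$ and $n>n^*$ for all large $n$. In that case $C$ satisfies both Irrepresentable Conditions with a constant margin, with probability tending to* 1.

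For these designs, Theorem 2 replaces the sufficient growth exponents of Gai, Zhu, and Lin by the exact boundary $\log p=n/\{2(\rho+\sigma^2\gamma^2)\}$, and it removes their tail condition. Corollary 1 carries necessity from fixed $p$ to exponential $p$. Part (b) covers every data-driven choice of $\lambda$.

### 2.3. Comparison with the Lasso

The counterpart of $\rho$ in Wainwright's analysis is $\rho_L=s^\top\Sigma_{T,T}^{-1}s$. If $\theta\le1$, then
$$\rho_L\le\mu^{*\top}\Sigma\mu^*\le\|\mu^*\|_1=s^\top u^*\le\sqrt{\rho_L\rho}. \tag{2.6}$$
The three inequalities follow from $(\Sigma\mu^*)_T=s$, from $\|\Sigma\mu^*\|_\infty\le1$, and from Cauchy–Schwarz. Hence $\rho\ge\rho_L$. The gap can be arbitrarily large.

**Theorem 3.** *For every $M>1$ there are models satisfying* (G1)–(G5) *for large $n$, with $\theta=0$ and $n/(2\rho_L\log p)\to M$, in which the Lasso is strongly sign consistent while $\pi_n\to0$. For the same covariance structure and coefficients, the Lasso needs only $\liminf n/(2\rho_L\log p)>1$.*

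## 3. Numerical Examples

The values below are exact evaluations of (2.3).

First take $\Sigma=I$. Then $E=T$, $\theta=0$, and $n^*=2(q+\sigma^2/\min_T\beta_i^2)\log p$.

Next let $\beta_i=1$ on $T$ and $q\to\infty$. Let the insignificant predictors be independent of all others, and let $\Sigma_{T,T}$ consist of $q/3$ diagonal blocks
$$\begin{pmatrix}1&0&r_1\\0&1&r_2\\r_1&r_2&1\end{pmatrix}. \tag{3.1}$$
Meinshausen, Rocha, and Yu (2007) used this matrix with $r_1=r_2$ and a different support. For $r_1=r_2=2/3$, each block has $\mu^*=(3,3,-3)$ and $u^*=(15,15,-21)$, so $\rho_L=q$ and $\rho=17q$. The Dantzig selector needs $34\,q\log p$ observations, while slightly more than $2\,q\log p$ suffice for the Lasso.

Finally take $r_1=r_2=0.6$, for which $\rho=45q/7$. Attach to each block an insignificant predictor having correlations $(0,0,-0.4)$ with it. Now $E\ne T$. Each block has $\mu^*=(1,1,0,1/2)$ and $u^*=(2.5,2.5,-2.5)$, so $\theta=1/2$ and $\rho=5q/4$. The added predictors *lower* the critical sample size from about $12.9\,q\log p$ to $2.5\,q\log p$.

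## 4. Concluding Remarks

Under our conditions, sign consistency is decided by whether $\theta<1$ and $n>n^*$. The results concern Gaussian designs, so they do not contain the sufficiency theorem of Gai, Zhu, and Lin for an individual fixed design. They also leave open three cases: polynomial $p$ of small degree, degenerate population programs, and $q$ of order $n/\log p$ with $\log p$ of order $(n/\log n)^{1/2}$ or larger.

## Appendix: Proofs

Put
$$t=\sqrt{2\log p},\qquad\delta=\sqrt{\log n/\log p},\qquad\zeta=\sqrt{(q+\log n)/n},\qquad S=T\cup E.$$
Positive constants $c,K$ depend only on $\kappa,\eta$, and $A_0$ is chosen last. By (G4), $\delta^2\le1/A$, $t^2\le2n/A$ and $n\ge A^2$. An event is *likely* if its probability is at least $1-Kn^{-2}$. We write $1_j$ for a coordinate vector and $Z$ for a standard normal variable.

For a fixed index set $I$, with probability at least $1-2e^{-x}$,
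$$\|C_{I,I}-\Sigma_{I,I}\|\le K(v+v^2),\qquad v^2=(|I|+x)/n \tag{A.1}$$
(Vershynin (2018, Theorem 4.6.1)). In particular, $\max_j\|X_j\|\le2\sqrt n$ is likely.

Write $\varepsilon=\sigma_ne$ with $\|e\|^2=n$, so that $\sigma_n\to\sigma$ in probability. A common rotation of $X$ and $\varepsilon$ changes neither (2.2) nor (2.4). We may thus take $e$ uniform on its sphere and independent of $(X,\sigma_n)$. Put $\omega=\sigma_n/\lambda$ and $V=\operatorname{span}(X_T,e)$.

By linear programming duality, a feasible $b$ solves (2.2) if and only if some $\mu$ satisfies $C\mu\in\partial\|b\|_1$ and $\mu^\top X^\top(y-Xb)=n\lambda\|\mu\|_1$. Such a $\mu$ satisfies these relations with every solution. If $b$ is correct, call $(\lambda,b,\mu)$ a *correct triple*. Then $r=(y-Xb)/\lambda$ lies in $\omega e+\operatorname{span}(X_T)$, and with $a=X^\top r/n$,
$$\|a\|_\infty\le1,\qquad\|C\mu\|_\infty\le1,\qquad(C\mu)_T=s,\qquad\mu^\top a=\|\mu\|_1. \tag{A.2}$$

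**Lemma A.1.** *There is a constant $K_0\ge\kappa$ for which the following is likely. If a correct triple exists, then $q\le K_0n/t^2$. For every correct triple, at most $q+1$ entries of $a$ have modulus one, $\mu$ is supported on them, and*
$$\|\mu\|\le K\sqrt q,\quad\|\mu\|_1\le Kq,\quad c\sqrt{nq}\le\|X\mu\|\le K\sqrt{nq},\quad\|X\mu\|\le\|r\|\le\frac{Kn}t,\quad\omega\le\frac{K\sqrt n}t.$$

**Proof.** For a unit $v\in\mathbb R^n$, Anderson's inequality and $\Sigma\succeq I/\kappa$ give
$$P\{\|X^\top v\|_\infty\le t/(2\sqrt\kappa)\}\le P(|Z|\le t/2)^p\le e^{-\sqrt p}.$$
A $1/n$-net of the sphere has at most $(3n)^n$ points. So it is likely that $\|X^\top v\|_\infty\ge ct\|v\|$ for all $v$, an estimate going back to Gluskin (1989). By (A.2), $\|r\|$ and $\|X\mu\|$ are then at most $Kn/t$. Further,
$$q=\|X_T^\top X\mu/n\|^2\le\|C_{T,T}\|\,\|X\mu\|^2/n\le K(1+q/n)\,n/t^2.$$
This gives $q\le K_0n/t^2$, which we now assume, and the lower bound on $\|X\mu\|$. It is likely that $e$ is at distance at least $\sqrt n/2$ from $\operatorname{span}(X_T)$, and this bounds $\omega$.

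Given $(X_T,e)$, the projections of the other columns on $V$ have a joint density. Almost surely, any $q+2$ signed projected columns with distinct indices are therefore affinely independent. Since $\dim V=q+1$, at most $q+1$ entries of $a$ have modulus one. By (A.2), $\mu$ vanishes elsewhere.

For a standard Gaussian $n\times k$ matrix with $2\le k\le n/2$ and small $x$, the least singular value is below $x\sqrt n$ with probability at most $(6x)^{n/2}$ (Halko, Martinsson, and Tropp (2011, Proposition A.3)). There are at most $p^{q+1}\le e^{Kn}$ supports. Taking $x$ to be a small constant, it is likely that
$$c\|\mu\|^2\le\mu^\top C\mu\le\|\mu\|_1\le\sqrt{q+1}\,\|\mu\|.$$
Together with $\|\mu\|_1=r^\top X\mu/n$, this gives the remaining bounds. ∎

From now on $q\le K_0n/t^2$, since otherwise Theorems 1 and 2(b) follow from Lemma A.1. Then $\zeta$ and $\sqrt{q\log n/n}$ are at most $K\delta$, and $\zeta\to0$ as $n\to\infty$.

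Call $j,k$ *adjacent* if $|\Sigma_{jk}|>n^{-3}$. By (G1), each index is adjacent to at most $\kappa^2n^6$ indices, itself included. Let $J_0=S$, and let $J_{i+1}$ consist of the indices adjacent to a member of $J_i$. Put $J=J_m$ and $N=\bar J$, so that $|J|\le n^{7m+1}$. The constant $m\ge2$ is fixed in Lemma A.5. Until then, constants depending on it are written $K_m$.

For $I=T$ or $I=S$, write $X=X_I\Theta+W$. Here $\Theta=\Sigma_{I,I}^{-1}\Sigma_{I,\cdot}$, and $W$ is independent of $X_I$ with rows $N(0,\Gamma)$, $\Gamma\preceq\Sigma$. For $j,k\notin J_1$, on the likely event $\|X_S\|\le K\sqrt n$,
$$\|X_I\Theta_j\|\le Kn^{-2},\qquad\|(\Sigma-\Gamma)1_j\|\le K\sqrt q\,n^{-3},\qquad|\Sigma_{jk}-\Gamma_{jk}|\le n^{-3}. \tag{A.3}$$
So for a unit vector $v$ determined by $(X_I,e)$, conditionally on $(X_I,e)$,
$$X_N^\top v\sim N(0,\Gamma_{N,N})+O(n^{-2})\text{ entrywise, and }\|X_N^\top v\|_\infty\le Kt\text{ is likely.} \tag{A.4}$$

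Define $\hat\mu_E=C_{T,E}^{-1}s$, $\hat\mu_{\bar E}=0$, and
$$\hat u=C_{E,T}^{-1}z,\quad\hat v=C_{E,T}^{-1}X_E^\top e/n,\quad\hat e=e-X_T\hat v,\quad\xi_i=X_TC_{E,T}^{-1}1_i\ \ (i\in E).$$
Then
$$\tilde\beta_T=\beta_T-\lambda(\hat u-\omega\hat v),\qquad r_\omega:=(y-X\tilde\beta)/\lambda=X_T\hat u+\omega\hat e. \tag{A.5}$$

**Lemma A.2.** *The following are likely.*

(i) *$\|C_{E,T}^{-1}\|\le2\kappa$, and each of $\|X_T\hat u\|^2/(n\rho)$, $\|X\hat\mu\|^2/(n\mu^{*\top}\Sigma\mu^*)$ and $\|\hat e\|^2/n$ is $1+O(\zeta)$.*

(ii) *Entrywise, $|\hat\mu-\mu^*|\le K\delta|\mu^*|$, $|\hat u-u^*|\le K\delta(1+|u^*|)$ and $|\hat v|\le K\sqrt{\log n/n}$.*

(iii) *For $j\in J$, we have $|X_j^\top\hat e|\le K_m\sqrt{n\log n}$ and*
$$|C_{j,T}\hat u-\Sigma_{j,T}u^*|\le K_m\delta,\qquad|(C\hat\mu-\Sigma\mu^*)_j|\le K_m\delta\{1+|(\Sigma\mu^*)_j|\}.$$

(iv) *For $i\in E$, $|\xi_i^\top X_T\hat u|\le Kn$ and $|\xi_i^\top\hat e|\le K\sqrt{n\log n}$. Also $|\hat e^\top X_T\hat u|\le K\sqrt{nq\log n}$.*

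**Proof.** It is likely that $\|C_{S,S}-\Sigma_{S,S}\|$ and $\|X_E^\top e/n\|$ are at most $K\zeta$, which gives (i). Given $X$, the vectors $\hat e$ and $\sqrt n\,\hat v$ are images of $e$ under linear maps of norm at most $K$. The remaining bounds involving them follow from the sub-Gaussian tails of $e$.

Now let $(I,I')$ be $(E,T)$ or $(T,E)$, and fix a nonzero $g\in\mathbb R^I$. Put
$$u=\Sigma_{I,I'}^{-1}g,\qquad\check u=C_{I,I'}^{-1}g,\qquad\nu=u^\top\Sigma_{I',I'}u\asymp\|g\|^2,\qquad Y=X_{I'}u.$$
The matrix $X^\circ=X-Y(\Sigma_{\cdot,I'}u)^\top/\nu$ is independent of $Y\sim N(0,\nu I_n)$. Let $\mathcal H=\{h:h^\top\Sigma_{I',I'}u=0\}$, and let $\Pi$ project onto $g^\perp$. Then $X_I\Pi=X_I^\circ\Pi$, and $X_{I'}h=X^\circ_{I'}h$ for $h\in\mathcal H$.

For $h\in\mathcal H$ we have $\Pi\Sigma_{I,I'}h=\Sigma_{I,I'}(h-xu)$ for a scalar $x$, and $\|h-xu\|\ge\|h\|/\kappa$. Hence $\Pi C_{I,I'}:\mathcal H\to g^\perp$ has an inverse $B$ of norm at most $K$, and $B$ is a function of $X^\circ$.

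With $h=-B\Pi X_I^{\circ\top}Y/n$ we get $\Pi C_{I,I'}(u+h)=0$. Thus
$$\check u=\alpha(u+h),\qquad X_{I'}\check u=\alpha(Y+X^\circ_{I'}h),\qquad\alpha=u^\top\Sigma_{I',I'}\check u/\nu=1+O(\zeta).$$
Given $X^\circ$, both $h$ and $Y+X_{I'}^\circ h$ are centered Gaussian. For vectors $f,f'$ determined by $X^\circ$, it follows that
$$|f^\top(\check u-\alpha u)|\le K\|f\|\|g\|\sqrt{\log n/n},\qquad|f'^\top X_{I'}\check u|\le K\|f'\|\|g\|\sqrt{\log n}. \tag{A.6}$$
On the event used for (i), the failure probability can be made any fixed negative power of $n$ by enlarging $K$.

Taking $g=z$ or $g=s$, and $f$ a coordinate vector, gives (ii). For (iii), take $f'=X_j^\circ$ and use $X_j=X_j^\circ+Y\Sigma_{j,I'}u/\nu$ and $Y^\top X_{I'}\check u=n\nu\{1+O(\zeta)\}$.

For the first bound in (iv), use the construction with $g=z$. We have $C_{E,T}^{-1}1_i=\alpha_i\hat u+h_i$ for a scalar $\alpha_i$, where $h_i=B\Pi1_i\in\mathcal H$. Multiplying by $f=\Sigma_{T,T}u^*$ gives $\alpha_i\alpha\rho=f^\top C_{E,T}^{-1}1_i$. This is $O(1)$, by (G3) and by (A.6) applied with $g=1_i$. So $\alpha_i=O(1/q)$, and
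$$\xi_i^\top X_T\hat u=\alpha_i\|X_T\hat u\|^2+(X_T^\circ h_i)^\top X_T\hat u=O(n)$$
by (i) and (A.6). ∎

Put $\tilde a=X^\top r_\omega/n$. By (G2) and Lemma A.2, for all $0\le\omega\le K\sqrt n/t$,
$$\tilde a_E=z,\qquad|\tilde a_j|\le1-\eta/2\ \ (j\in J\setminus E),\qquad z_j\hat\mu_j\ge\eta/2\ \ (j\in E). \tag{A.7}$$

**Lemma A.3.** *Let $g\sim N(0,\Gamma)$, and suppose $k=pP(|Z|>x)\in[\log n,n]$. Then $\#\{j\in N:|g_j|>x\}\ge k/2$ with probability tending to* 1 *as $n\to\infty$, uniformly.*

**Proof.** We have $x^2\le t^2\le n$ and $|N|/p\to1$. By (A.3), the count has mean $(1+o(1))k$. A nonadjacent pair has covariance matrix $I+O(n^{-3})$, so both entries exceed $x$ in modulus with probability at most $(1+o(1))(k/p)^2$.

For a distinct adjacent pair, $\operatorname{Var}(g_j\pm g_l)\le4-2/\kappa$. The probability is then at most
$$4\exp\{-x^2/(2-1/\kappa)\}\le4(n^2/p)^{1+1/(2\kappa)}.$$
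There are at most $\kappa^2n^6p$ such pairs, and they contribute $o(1)$ for large $A$. Chebyshev's inequality finishes the proof. ∎

The next lemma shows that any other correct solution needs a large multiplier on $N$.

**Lemma A.4.** *It is likely that every correct triple has $b=\tilde\beta(\lambda)$ or $\|\mu_N\|\ge c\sqrt n/t$, with $c$ independent of $m$.*

**Proof.** Let $w=w(\omega)$ have entries $\operatorname{sign}(\tilde a_j)(|\tilde a_j|-1)_+$ at the $q+1$ indices $j\in N$ with largest $|\tilde a_j|$, and zeros elsewhere. We first show that it is likely that
$$\max_{i\in E}|\xi_i^\top Xw(\omega)|\le K\sqrt n\,t\,\|w(\omega)\|\quad\text{for all }\omega\ge0. \tag{A.8}$$

Condition on $(X_S,e)$, and let $\Pi$ project onto $\operatorname{span}(X_T\hat u,\hat e)$. By Lemma A.2 these two vectors are nearly orthogonal, and $\|\Pi\xi_i\|\le K\sqrt{n/q}$. By (A.4), $\|\Pi X_j\|\le Kt$ on $N$. Since $\|w\|_1\le\sqrt{q+1}\,\|w\|$, the part $\Pi\xi_i$ obeys (A.8).

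Now condition also on $\Pi W$, which determines $w(\cdot)$ and is independent of $(I-\Pi)W$. The functions $\pm\tilde a_j$ and $1$ are affine in $\omega$, so their ordering changes at most $Kp^2$ times. All the $w(\omega)$ therefore lie in a union of $Kp^2$ subspaces of dimension at most two. On each, $w\mapsto\xi_i^\top(I-\Pi)Ww$ is a centered Gaussian linear form with variance at most $Kn\|w\|^2$. A union bound over the subspaces and over $i$ proves (A.8), the term $X_S\Theta w$ being negligible by (A.3).

Take a correct triple and put $d=z-a_E$. Then $r_\omega-r=\sum_id_i\xi_i\in\operatorname{span}(X_T)$. Since $X_T^\top X(\mu-\hat\mu)=0$, we have $(\mu-\hat\mu)^\top(\tilde a-a)=0$. Also $z_id_i\ge0$. By (A.2), (A.7) and the sparsity of $\mu$,
$$\tfrac\eta2\|d\|_1\le\hat\mu_E^\top d=\mu^\top\tilde a-\|\mu\|_1\le\sum_j|\mu_j|(|\tilde a_j|-1)_+\le\|\mu_N\|\,\|w\|.$$
If $w=0$, then $d=0$ and $b=\tilde\beta$. Otherwise the claim follows from
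$$\|w\|^2\le w^\top(\tilde a-a)=\frac1n\sum_id_i\,\xi_i^\top Xw\le\frac{Kt}{\sqrt n}\|d\|_1\|w\|\le\frac{Kt}{\sqrt n}\|\mu_N\|\,\|w\|^2.\qquad∎$$

Call a correct triple *exceptional* if $b\ne\tilde\beta(\lambda)$. By Lemmas A.1 and A.4, such a triple forces $q\ge cn/t^2$. For large $A$, (G4) then gives
$$q\asymp n/t^2,\qquad n/t^4\ge(A/4)\log n. \tag{A.9}$$
We assume (A.9) while ruling out exceptional triples, and use the decomposition $X=X_T\Theta+W$.

Let the columns of $O$ be an orthonormal basis of $V$ whose first $q$ members span the columns of $X_T$. Put
$$H=O^\top X/\sqrt n,\qquad G=O^\top W,\qquad Q=W^\top(I-OO^\top)W/n.$$
Then $C=H^\top H+Q$. Given $(X_T,e)$, the matrices $G$ and $Q$ are independent, $G$ has independent $N(0,\Gamma)$ rows, and $nQ$ is Wishart with scale $\Gamma$ and $n'=n-q-1$ degrees of freedom.

Write $\|\mu\|_\Gamma^2=\mu^\top\Gamma\mu$ and $P_i=\bar J_i\supset N$. For $1\le i<m$, let $D_i$ be the set of $\mu\in\mathbb R^p$ with
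$$\|\mu\|_1\le K_1q,\quad\|\mu\|\le K_1\sqrt q,\quad\|(Q\mu)_N\|_\infty\le K_1,\quad\|\mu_{P_i}\|_1\ge\frac q{K_1},\quad\mu_{P_i}^\top\Gamma\mu\ge\frac q{K_1}.$$

**Lemma A.5.** *For suitable constants $m$ and $K_1$, it is likely that every exceptional triple has an $i$ with $x\mu\in D_i$ for all $x\in[1/2,2]$.*

**Proof.** It suffices to treat $x=1$ and then enlarge $K_1$. The first two bounds are in Lemma A.1.

The projection of $X\mu$ on $V$ is $v_0=X_TC_{T,T}^{-1}s$ plus a multiple of the last column of $O$. Both terms have norm at most $K\sqrt{nq}$. By (A.4), $\|(H^\top H\mu)_N\|_\infty\le Kt\sqrt{q/n}\le K$. With (A.2) this gives the third bound.

Some $1\le i<m$ has $\|\mu_{J_{i+1}\setminus J_i}\|^2\le Kq/(m-1)$. Put $d=\mu_{P_i}$. No index outside $J_{i+1}$ is adjacent to $J_i$, so
$$d^\top\Sigma\mu\ge\|\mu_N\|^2/\kappa-Kq/\sqrt{m-1}-n^{-3}\|\mu\|_1^2.$$
By Lemma A.4, $\|\mu_N\|^2\ge cq$. Fix $m$ so large that $d^\top\Sigma\mu\ge cq$. The fifth bound now follows from (A.3).

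For the fourth, note that at most $(|J|+1)^{q+1}p^k$ sets $I$ have $|I|\le q+1$ and $|I\cap N|=k$. By (A.1), it is likely that all such sets, for all $k$, satisfy
$$\|C_{I,I}-\Sigma_{I,I}\|\le K(\sqrt{k/q}+\delta).$$
Suppose $\|d\|_1\le\epsilon q$ with $\epsilon\le1$. The entries of $\mu_N$ of modulus at most one form a vector of norm at most $\sqrt{\epsilon q}$, and $\mu_N$ has at most $\epsilon q$ other entries. Splitting $\mu$ and $d$ accordingly gives $|d^\top(C-\Sigma)\mu|\le K(\sqrt\epsilon+\delta)q$. Since $d^\top C\mu\le\|d\|_1$, we get $c\le\epsilon+K(\sqrt\epsilon+\delta)$. This is false for a small constant $\epsilon$ and large $A$. ∎

The bound on $Q\mu$ keeps members of $D_i$ from putting much weight on the largest entries of an independent Gaussian vector. The next lemma exploits this.

**Lemma A.6.** *Let $g\sim N(0,\Gamma)$ be independent of $Q$. For a likely set of $Q$, the following has conditional probability at least $1/2$. For every $i$ and $\mu\in D_i$ there is $\mu'$ with*
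$$\mu'_{J_i}=\mu_{J_i},\qquad\|\mu'\|_1\le\|\mu\|_1,\qquad g^\top\mu'\ge g^\top\mu+cq/t, \tag{A.10}$$
*and $\|\mu'\|_\Gamma=\|\mu\|_\Gamma$.*

**Proof.** Define $\tau\in[t/2,t]$ by $pP(|Z|>\tau)=q$, and let $U_x=\{j\in N:|g_j|>\tau+x/\tau\}$. By Mills' ratio, $pP(|Z|>\tau+x/\tau)$ is $(1+o(1))qe^{-x}$ for fixed $x$, and is at most $2qn$ for $x=-\log n$. Also $p\,\mathbb E(|Z|-\tau)_+^2\le2q/\tau^2$.

Let $\ell,L>0$ be constants chosen below. By Lemma A.3 and Markov's inequality, with probability at least $0.8$,
$$|U_x|\ge qe^{-x}/3\ \ (x=-\ell,L),\qquad|U_{-\log n}|\le n^3,\qquad\|(|g|-\tau)_+\|\le5\sqrt q/\tau.$$
Work on this event and put $B=N\setminus U_{-\log n}$. For $x=-\ell,L$, let $w_x$ have entries $\operatorname{sign}(g_j)/|U_x|$ on $U_x$ and zeros elsewhere. Then
$$\|w_x\|_1=1,\qquad\|w_x\|^2\le3e^x/q,\qquad g^\top w_x\ge\tau+x/\tau.$$

Given $g$, Bernstein's inequality bounds the entries of $\{Q-(n'/n)\Gamma\}w_L$ by $K\|w_L\|\sqrt{\log n/n}$ on the at most $n^K$ indices outside $B$, and by $K\|w_L\|t/\sqrt n$ on $B$. These bounds fail with probability at most $n^{-3}$. By Markov's inequality, for a likely set of $Q$ they and the preceding event hold together with conditional probability at least $1/2$.

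For $\mu\in D_i$ we have $|\mu^\top Qw_L|\le K_1$, and therefore
$$\mu^\top\Gamma w_L\le2K_1+Ke^{L/2}\big(\delta+\|\mu_B\|_1/q\big). \tag{A.11}$$
Put $d=\mu_{P_i}$ and
$$h=\|d\|_1\{\alpha w_L+(1-\alpha)w_{-\ell}\}-d.$$
Here $\alpha=0$ if $\|\mu_B\|_1\ge q/\sqrt{\log n}$, and otherwise $\alpha$ is a constant $\alpha_0\in(0,1)$. In the latter case the right side of (A.11) is at most $2K_1+1$ once $A$ is large. In both cases,
$$\mu^\top\Gamma h\le K_1q\{\alpha_0(2K_1+1)+Ke^{-\ell/2}\}-q/K_1\le-q/(2K_1),$$
for $\alpha_0$ small and $\ell$ large, neither depending on $L$.

Next, $g^\top d\le\tau\|d\|_1+5K_1q/\tau-\|\mu_B\|_1(\log n)/\tau$. Hence
$$\tau g^\top h\ge(\alpha L-\ell)\|d\|_1-5K_1q+\|\mu_B\|_1\log n\ge q$$
in both cases, when $L$ and then $A$ are large.

Now $\|h\|_\Gamma^2\le Kq$. For a small constant $\vartheta\in(0,1)$, the vector $\mu^1=\mu+\vartheta h$ therefore satisfies (A.10) and $\|\mu^1\|_\Gamma\le\|\mu\|_\Gamma$.

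Let $\mu^2=\mu_{J_i}+\|d\|_1\operatorname{sign}(g_j)1_j$, where $j$ maximizes $|g_j|$ on $P_i$. It also satisfies (A.10), because $g^\top\mu^2\ge g^\top\mu^1$. Moreover $\|\mu^2\|_\Gamma\ge cq-K\sqrt q>\|\mu\|_\Gamma$, since $q$ is large by (A.9). The conditions (A.10) are convex, so a point between $\mu^1$ and $\mu^2$ serves as $\mu'$. ∎

**Lemma A.7** (Gordon (1985)). *Let $G$ have independent $N(0,\Gamma)$ rows, and let $g\sim N(0,\Gamma)$ and $h\sim N(0,I)$ be independent. Let $x$ and $\mu$ range over compact sets on which $\|x\|=R$ and $\|\mu\|_\Gamma=R'$. For continuous $\psi$,*
$$\mathbb E\min_\mu\max_x\{\psi(x,\mu)-x^\top G\mu\}\ge\mathbb E\min_\mu\max_x\{\psi(x,\mu)-Rg^\top\mu-R'h^\top x\}.$$
*The reverse inequality holds with $\max_x\min_\mu$ on both sides.*

In the usual statement, the left side carries an extra independent term $RR'Z$, which here has mean zero. The second assertion is the same comparison applied to the negated processes, with the roles of $x$ and $\mu$ exchanged.

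**Proof of Theorem 1.** We first exclude exceptional triples, under (A.9). Put $f=O^\top v_0/\sqrt n$ and
$$\mathcal L(x,\mu)=\|\mu\|_1-x^\top(H\mu-f),\qquad x\in\mathbb R^{q+1}.$$
Consider parameters $(i,x_0,R,R')$ with $1\le i<m$, with $x_0,R,R'\in n^{-3}\mathbb Z\cap[-K\sqrt q,K\sqrt q]$, and with $R,R'\ge0$ and $x_0^2+R^2\ge cq$. There are at most $n^{12}$ of them. Let $\mathcal X$ consist of the $x$ whose last coordinate is $x_0$ and whose first $q$ coordinates have norm $R$. Let
$$\mathcal M=\{\mu:\|\mu\|_1\le K_1q,\ \|\mu\|_\Gamma=R'\},\qquad\mathcal D=\mathcal M\cap D_i.$$
When $\mathcal D\neq\emptyset$, define
$$F=\min_{\mathcal D}\max_{\mathcal X}\mathcal L-\max_{\mathcal X}\min_{\mathcal M}\mathcal L.$$

*An exceptional triple makes some $F\le1$.* Let $\mu^\circ$ be its multiplier and $x^\circ=O^\top r/\sqrt n$. Then $H^\top x^\circ=a$, and $\|x^\circ\|\asymp\sqrt q$ by Lemma A.1. By (A.2),
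$$\mathcal L(x^\circ,\mu)\ge\mathcal L(x^\circ,\mu^\circ)\quad\text{for all }\mu.$$
Only the last coordinate of $H\mu^\circ-f$ can be nonzero, so $\mathcal L(x,\mu^\circ)$ depends only on the last coordinate of $x$.

Take $i$ from Lemma A.5; membership in $D_i$ gives $\|\mu^\circ\|_\Gamma\asymp\sqrt q$. Round the other three parameters of $(x^\circ,\mu^\circ)$ to the grid. Then $\mathcal X$ has a point within $2n^{-3}$ of $x^\circ$, and $\mathcal D$ has a multiple of $\mu^\circ$ within $K\sqrt q\,n^{-3}$ of it in $\ell_1$. The columns of $H$ have norm at most 2. On these sets $\mathcal L$ is thus $Kq$-Lipschitz in $x$, and $K\sqrt q$-Lipschitz in $\mu$ for $\ell_1$. Hence $F\le Kqn^{-3}\le1$.

*It is likely that every $F>1$.* Condition on $(X_T,e,Q)$, with (A.3) and the conclusion of Lemma A.6 in force. Write $H=M+G/\sqrt n$, where $M=O^\top X_T\Theta/\sqrt n$, and put
$$\mathcal Y(x,\mu)=\|\mu\|_1-x^\top(M\mu-f)-\big(\|x\|\,g^\top\mu+R'h^\top x\big)/\sqrt n.$$
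The norm $\|x\|$ is constant on $\mathcal X$. Lemma A.7 and the inequality $\max\min\le\min\max$ give
$$\mathbb EF\ge\mathbb E\Big[\min_{\mathcal D}\max_{\mathcal X}\mathcal Y-\min_{\mathcal M}\max_{\mathcal X}\mathcal Y\Big].$$
The bracket is nonnegative because $\mathcal D\subset\mathcal M$. On the event of Lemma A.6, each $\mu\in\mathcal D$ has a $\mu'\in\mathcal M$ such that, for all $x\in\mathcal X$,
$$\mathcal Y(x,\mu)-\mathcal Y(x,\mu')\ge\frac{c\|x\|q}{t\sqrt n}-|x^\top M(\mu'-\mu)|\ge\frac{cq}{t^2}.$$
Here we used (A.9), and (A.3), which bounds the term with $M$ by $K/n$. Thus $\mathbb EF\ge cq/t^2$, which exceeds 2 for large $A$.

Write $G=G_0\Gamma^{1/2}$ with $G_0$ standard Gaussian. Then $F$ is $Kq/\sqrt n$-Lipschitz in $G_0$. Gaussian concentration and (A.9) give
$$P(F\le1)\le\exp(-cn/t^4)\le n^{-cA}.$$
A union bound over the parameters shows that the absence of exceptional triples is likely. This proves the first assertion.

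Now drop (A.9) and let $\theta\ge1+\eta$, with the maximum attained at $k$. Then $k\in J_1$, since otherwise $|(\Sigma\mu^*)_k|\le n^{-3}\|\mu^*\|_1<1$. By Lemma A.2, $|(C\hat\mu)_k|\ge1+\eta/2$.

A correct triple has $a=\tilde a$. By Lemma A.1 and (A.7), its $\mu$ is supported on $E\cup\{j\}$ for some $j\in N$. Therefore
$$\mu=\hat\mu+\mu_jh,\qquad h=1_j-C_{T,E}^{-1}C_{T,j}.$$
The index $j$ is adjacent neither to $S$ nor to $k$. Applying (A.1) to all sets $S\cup\{j,k\}$, it is likely that $(Ch)_j-1$ and $(Ch)_k$ are $O(\zeta+t/\sqrt n)$. By (A.4), $|(C\hat\mu)_j|\le K$, so $|(C\mu)_j|\le1$ forces $|\mu_j|\le K$. For large $A$ this gives $|(C\mu)_k|>1$, contradicting (A.2). ∎

**Proof of Theorem 2.** In case (a), $q\le\kappa\rho\le\kappa n/t^2$ for large $n$, so the standing bound on $q$ holds. We claim that, uniformly in $\omega\ge0$,
$$\|\tilde a_N\|_\infty=\{1+o_P(1)\}\,t\sqrt{(\rho+\omega^2)/n}. \tag{A.12}$$
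Lemma A.2 gives $\|r_\omega\|^2=\{1+o_P(1)\}n(\rho+\omega^2)$. For a unit $v$ determined by $(X_S,e)$, we have $\|X_N^\top v\|_\infty=\{1+o_P(1)\}t$. The upper bound is a union bound in (A.4), and the lower bound is Lemma A.3 with $k=\log n$. A finite net of arbitrarily small fixed mesh extends this to the unit circle of $\operatorname{span}(X_T\hat u,\hat e)$. This proves (A.12).

By (A.5) and Lemma A.2, for $\omega\le K\sqrt n/t$ and $i\in T$,
$$s_i\tilde\beta_i/\lambda=|\beta_i|/\lambda-s_iu_i^*+O\{\delta(1+|u_i^*|)\}. \tag{A.13}$$

(a) Let $\lambda=(1-\epsilon)/\gamma$. Take $\epsilon$ small and fixed if $\delta\to0$, and $\epsilon=1/2$ otherwise. In either case there is $\epsilon'>0$ such that $t^2(\rho+\omega^2)/n\le1-\epsilon'$ with probability tending to 1. By (A.7) and (A.12), $\tilde\beta$ is then feasible.

Since $\gamma|\beta_i|\ge s_iu_i^*$, we have
$$|\beta_i|/\lambda-s_iu_i^*\ge\epsilon\max\{\gamma|\beta_i|,|u_i^*|\}.$$
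So $\tilde\beta$ is correct, by (G5) and (A.13).

Lemma A.2 gives $|(C\hat\mu)_j|\le1-\eta/2$ on $J\setminus T$. By (2.6), $\mu^{*\top}\Sigma\mu^*\le\rho$, and so
$$\|(C\hat\mu)_N\|_\infty\le\{1+o_P(1)\}\,t\sqrt{\rho/n},$$
which stays below 1 by a constant. Finally $(C\hat\mu)_T=s$ and $\hat\mu^\top\tilde a=\|\hat\mu\|_1$. Thus $\tilde\beta$ solves (2.2) with multiplier $\hat\mu$. Any solution satisfies the optimality relations with $\hat\mu$. It therefore vanishes off $T$ and has $X_E^\top(y-Xb)=n\lambda z$, so it equals $\tilde\beta$.

(b) The case $\theta\ge1+\eta$ is in Theorem 1. Otherwise, outside an event of vanishing probability, a correct solution at any $\lambda$ makes $\tilde\beta(\lambda)$ feasible and correct, with $\omega\le K\sqrt n/t$. Feasibility and (A.12) give
$$n\ge\{1-o_P(1)\}\,t^2(\rho+\omega^2).$$
At an index attaining $\gamma$ we have $s_iu_i^*=\gamma|\beta_i|\ge\eta$. Correctness and (A.13) then give $1/\lambda\ge(1-K\delta)\gamma$, that is, $\omega\ge(1-K\delta)\sigma_n\gamma$. Whether $\delta\to0$ or $\sigma^2\gamma^2=o(\rho)$, we obtain $n\ge\{1-o_P(1)\}n^*$, uniformly in $\lambda$. Since $\limsup n/n^*<1$, it follows that $\pi_n\to0$. ∎

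**Proof of Corollary 1.** Apply Theorem 2 along subsequences. The Irrepresentable Conditions for $C$ are bounds on $(C\hat\mu)_{\bar T}$ and on $\tilde a_{\bar E}$ at $\omega=0$. They follow from the proof of (a), with (A.7) and (A.12). ∎

**Proof of Theorem 3.** Use the block design (3.1), with $\beta_i=1$ on $T$ and
$$r_1+r_2=1+\Delta,\qquad r_1^2+r_2^2=1-\Delta,\qquad0<\Delta<\min\{1/5,\,2/M\}.$$
These equations have a solution in $(0,1)^2$, and the block has determinant $\Delta$. We have $E=T$ and $\theta=0$. In each block $\mu^*=(1+r_1,1+r_2,-1)$, so
$$\rho_L=\frac q3(2+\Delta),\qquad\rho=\frac q3\Big\{2+\frac{(2+\Delta)^2}\Delta\Big\}\ge\frac{2\rho_L}\Delta.$$
Take $\log p\sim n^{1/3}$, and choose $q$ with $n/(2\rho_L\log p)\to M$. Then (G1)–(G5) hold for large $n$, and $\limsup n/n^*\le M\Delta/2<1$. Theorem 2(b) gives $\pi_n\to0$.

For the Lasso, which minimizes $\|y-Xb\|^2/(2n)+\lambda\|b\|_1$, we use the witness argument of Wainwright (2009) with $\lambda=1/4$. The vector $b_T=\beta_T+\sigma_n\hat v-\lambda\hat\mu_T$, $b_{\bar T}=0$, is correct with probability tending to 1, by Lemma A.2. Its scaled residual $r=X\hat\mu+\omega\hat e$ is independent of $X_{\bar T}$, and satisfies $X_T^\top r=ns$ and $\|r\|^2=\{1+o_P(1)\}n\rho_L$. Hence
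$$\|X_{\bar T}^\top r\|_\infty/n\le\{1+o_P(1)\}\,t\sqrt{\rho_L/n}.$$
Whenever $\liminf n/(2\rho_L\log p)>1$, this is below 1 with probability tending to 1, and $b$ is then the unique Lasso solution. ∎
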